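# Tight Conditional Bounds on the Size of Searchable Neighborhoods for the Single Machine Total Weighted Tardiness Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynasearch finds the best of $2^{\Theta(n)}$ schedules for $1||\sum w_jT_j$ in $O(n^2)$ time. We determine how much larger a searchable neighborhood can be when it does not depend on the job data. A neighborhood of size $(\Omega(\log n))^n$ can still be searched in $O(n^2)$ time. Under the nonuniform Exponential Time Hypothesis, no neighborhood of size $(\omega(\log n))^n$ can be searched, or even tested for an improving schedule, in polynomial time. Under the same hypothesis, size $(\log n\log^* n)^n$ already rules out pseudo-polynomial time.

**Key words:** very large-scale neighborhood search, single machine scheduling, computational complexity, VC-dimension

## 1 Introduction

An instance of the single machine total weighted tardiness problem, written $1||\sum w_jT_j$, consists of jobs $1,\dots,n$. Job $j$ has a positive integer processing time $p_j$, a positive integer weight $w_j$, and a nonnegative integer due date $d_j$. An order of the jobs determines the completion times $C_j$ and the tardiness values $T_j=\max\{C_j-d_j,0\}$. The goal is to minimize $\sum w_jT_j$.

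The problem is strongly NP-hard [15, 16], and some of its most successful heuristics search a neighborhood of exponential size at each iteration. Congram et al. [8] use dynasearch, which applies many non-overlapping swaps at once, and Grosso et al. [11] add insertions. Ergun and Orlin [10] include twists as well and reduce the search time from $O(n^3)$ to $O(n^2)$. All of these neighborhoods have $2^{\Theta(n)}$ members.

Much larger neighborhoods can be searched for the traveling salesman problem (TSP), where one assignment problem yields the best of $\lfloor n/2\rfloor!$ tours (see the survey [1]). Deineko and Woeginger [9] raise the question of how large a polynomially searchable neighborhood can be, and they prove hardness for a number of specific neighborhoods. Gutin and Yeo [12] show that for the asymmetric TSP the size cannot reach $(n-k)!$ for any fixed $k$, unless NP $\subseteq$ P/poly. We know of no earlier bound of this kind for $1||\sum w_jT_j$.

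In this paper, we answer the size question for $1||\sum w_jT_j$ up to a constant factor in the base. As in [10], a neighborhood is any set of permutations chosen independently of the job data. A simple extension of dynasearch has size $(\Omega(\log n))^n$ and is searched in $O(n^2)$ time. Our main result is that, under the nonuniform Exponential Time Hypothesis (ETH), no polynomial time algorithm handles any neighborhood of size $(\omega(\log n))^n$. This holds even if the algorithm only has to find some improvement and may leave the neighborhood to do so. We also obtain the corresponding tradeoff for larger running times.

Since processing times are usually small in practice, one might hope to do better in pseudo-polynomial time. Under the same hypothesis, we show that size $(\log n\log^* n)^n$ is out of reach even when all processing times and weights are at most $n^3$. In particular, neighborhoods as large as the assignment neighborhood of the TSP are excluded. Finally, with no hypothesis, we show that every neighborhood closed under deleting jobs either lies in a polynomially searchable one or is NP-hard to search.

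The proofs find a set of jobs that the neighborhood can distribute freely, and then place a hard instance on those jobs. This use of shattering follows the lower bounds for maximal-in-range mechanisms in [6, 17]. For the pseudo-polynomial bound we extend a counting method of Raz [18] and of Cibulka and Kynčl [7].

## 2 Neighborhoods

A schedule is a permutation $\pi$ of $[n]=\{1,\dots,n\}$, where $\pi(i)$ is the job in position $i$, and $c(\pi)$ is its cost. By renumbering the jobs, we take the current schedule to be $\pi^*=(1,\dots,n)$. A *neighborhood* is a sequence $N=(N_n)$, where $N_n$ is a nonempty set of permutations of $[n]$. We assume nothing about its structure. We write $\log$ for the base 2 logarithm, $\log^*$ for the iterated logarithm, and $x^+$ for $\max\{x,0\}$.

An algorithm *searches* $N$ if it returns a schedule, in $N_n$ or not, that is at least as good as every member of $N_n$. An algorithm *tests* $N$ if it answers

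- "yes" whenever some member of $N_n$ is strictly better than $\pi^*$, and
- "no" whenever $\pi^*$ is optimal among all $n!$ schedules.

In the remaining cases a test may give either answer. Finding a best neighbor, finding an improving neighbor, and deciding local optimality each provide a test. Thus a lower bound for tests applies to all three tasks.

The *nonuniform ETH* states that, for some $\delta>0$, satisfiability of 3-CNF formulas with $v$ clauses cannot be decided by Boolean circuits of size $O(2^{\delta v})$. By the sparsification lemma [14], it makes no difference whether $v$ counts clauses or variables. We need circuits because our reductions receive *advice*, namely a list of jobs and positions that depends on $N_n$ but not on the formula. An algorithm with advice that takes $T$ bit operations gives circuits of size $T^{O(1)}$. In upper bounds we count arithmetic operations, as in [10].

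We use two standard facts. First, every order of the jobs satisfies

$$\sum_j p_jC_j=\tfrac12\Big(\sum_j p_j\Big)^2+\tfrac12\sum_j p_j^2. \tag{1}$$

Second, a family of sets *shatters* $X$ if every subset of $X$ is the intersection of $X$ with a member of the family. Let $1\le k\le m$. By the Sauer–Shelah lemma [19], a family of subsets of an $m$-set that shatters no set of more than $k$ elements has size at most

$$\sum_{i\le k}\binom mi\le (em/k)^k. \tag{2}$$

In the following subsections, we first give a large searchable neighborhood. We then show how to embed a small instance among $n$ jobs, and use this to prove the two lower bounds.

### 2.1 The Window Neighborhood

In this subsection, we combine dynasearch with the dynamic program of Held and Karp [13]. The ingredients are standard, and Balas and Simonetti [4] search neighborhoods of similar size for the TSP.

Let $2\le K\le n$. A move on the positions $i,\dots,j$ is an insertion, swap, or twist with end positions $i$ and $j$. If $j-i<K$, we also allow any other reordering of these positions. The *window neighborhood* consists of the schedules obtained by applying moves on disjoint intervals.

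**Theorem 1** *The window neighborhood has at least $(K/9)^n$ members, and its best member can be found in $O(n^2+nK2^K)$ time. For $K=\lfloor\log n-\log\log n\rfloor$, the size is $(\Omega(\log n))^n$ and the time is $O(n^2)$.*

**Proof.** Split the positions into $\lceil n/K\rceil$ intervals of nearly equal length. Each length $k$ lies between $K/3$ and $K$, so the interval has $k!\ge(k/e)^k\ge(K/9)^k$ orders. This proves the size bound.

Let $\Delta_{ij}$ be the least change in cost due to a move on $i,\dots,j$, with $\Delta_{ii}=0$. All insertions, swaps, and twists are evaluated in $O(n^2)$ time [10]. The best order of an interval of length $k\le K$ is found in $O(k2^k)$ time [13], for a total of $O(nK2^K)$. A move changes no completion time outside its interval. Hence the best total change is $F(n)$, where $F(0)=0$ and $F(j)=\min_{i\le j}\{F(i-1)+\Delta_{ij}\}$. ∎

### 2.2 Embedding a Small Instance

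Our hard instances use only a subset $X$ of the jobs. In this subsection, we give data to the other jobs so that their positions neither create nor hide an improvement.

Let $I$ be an instance on $X\subseteq[n]$, with total processing time $P$ and total weight $W$. Its *initial order* is the increasing order of $X$. We call $I$ *rigid* if the initial order is optimal and, in every optimal order, each job with a positive due date completes at the same time as in the initial order. We write $\pi|_X$ for the order that $\pi$ induces on $X$.

**Lemma 1** *From $I$ one can construct in polynomial time an instance $I'$ on $[n]$, with processing times and weights at most $24n^2P^5W$, such that:*

*(a) if $\pi|_X$ is strictly better than the initial order for $I$, then $\pi$ is strictly better than $\pi^*$ for $I'$;*

*(b) if $I$ is rigid, then $\pi^*$ is optimal for $I'$.*

**Proof.** We first break ties. Let $\lambda_j$ be the number of jobs of $X$ larger than $j$. Multiply all weights by $P^3+1$, and add $\lambda_jp_j$ to the weight of each job with due date 0. The added cost of any order lies in $[0,P^3]$, so strict inequalities between costs are preserved.

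By Smith's ratio rule, the initial order is the unique minimizer of $\sum_{j\in X}\lambda_jp_jC_j$. If $I$ is rigid, this sum and the added cost differ by a constant over the optimal orders of $I$. The initial order therefore becomes the unique optimum. Let $c_1$ be the new cost function and $W_1\le3P^3W$ the new total weight.

Now set $\mu=2nP$ and $\Lambda=4\mu nW_1$, and call the jobs outside $X$ *fillers*. For $j\in X$, multiply the processing time by $\Lambda$ and the new weight by $\mu$. Give $j$ the due date $\Lambda d_j+\nu_j$, where $\nu_j$ is the number of fillers smaller than $j$. Each filler has processing time 1, weight 1, and due date equal to its completion time in $\pi^*$. Let $c'$ be the resulting cost function.

In any schedule $\pi$, the cost of the jobs of $X$ differs from $\mu\Lambda\,c_1(\pi|_X)$ by at most $\mu nW_1=\Lambda/4$. The fillers cost at most $n(\Lambda P+n)\le\mu\Lambda/2+\Lambda/4$. Thus

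$$|c'(\pi)-\mu\Lambda\,c_1(\pi|_X)|<\mu\Lambda,\qquad\text{while}\qquad c'(\pi^*)=\mu\Lambda\,c_1(\pi^*|_X).$$

This proves (a). If $I$ is rigid, it also shows that $\pi$ is worse than $\pi^*$ whenever $\pi|_X$ is not the initial order.

It remains to consider $\pi$ for which $\pi|_X$ is the initial order. If some filler $u$ follows a job $j\in X$ with $j>u$, then $u$ has tardiness at least $\Lambda-n>\Lambda/4$, which exceeds any saving on $X$. Otherwise no job of $X$ completes earlier than in $\pi^*$. In both cases $c'(\pi)\ge c'(\pi^*)$. ∎

### 2.3 Neighborhoods Searchable in Polynomial Time

In this subsection, we show that under the nonuniform ETH the base in Theorem 1 is optimal up to a constant factor.

A *prefix set* of $N_n$ is a set $\{\pi(1),\dots,\pi(i)\}$ with $\pi\in N_n$ and $0\le i\le n$. The *dimension* $D(N_n)$ is the largest size of a set of jobs shattered by the prefix sets. It is at least 1.

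**Lemma 2** *If $N_n$ has dimension $D$, then $|N_n|\le(52D)^n$.*

**Proof.** Let $T(m)$ be the largest size of a family of orders of $m$ jobs with dimension at most $D$. Classify the orders by the set of their first $m_1=\lfloor m/2\rfloor$ jobs, and let $m_2=m-m_1$. Within a class, the orders induced on either half have dimension at most $D$. By (2), for $m\ge2D$,

$$T(m)\le(em/D)^D\,T(m_1)\,T(m_2).$$

We claim that $T(m)\le(52D)^m(13m/D)^{-D}$ for all $m\ge D$. For $m<2D$, this follows from $T(m)\le(2D)^m$ and $(13m/D)^D\le26^m$. For $m\ge2D$, induction and $m_1m_2\ge2m^2/9$ give

$$T(m)\le(52D)^m\Big(\frac{9eD}{2\cdot13^2\,m}\Big)^D\le(52D)^m\Big(\frac{D}{13m}\Big)^D,$$

since $9e/2<13$. Taking $m=n$ proves the lemma. ∎

Shattering tells us on which side of a cut each job lies, but it gives no control over the order on either side. We next construct two instances whose improving schedules need no such control. They differ in whether the item jobs start to the left or to the right of a long job $s$.

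Take a Subset Sum instance with positive even integers $a_1,\dots,a_m$ of total $A$, and an even target $B$ with $0<B\le A$. Let $L=A+2$ and $a(Z)=\sum_{i\in Z}a_i$. Following the classical reductions [15, 16], item $i$ becomes a job with processing time and weight $a_i$ and due date 0. A *heavy* job is one that is on time in the initial order and whose weight exceeds the cost of that order. Any order with a tardy heavy job is strictly worse than the initial order, so we disregard such orders below.

*The left instance.* The initial order consists of the items, then $s$, then $g$. Job $s$ is heavy, with $p_s=L$ and $d_s=A+L$. Job $g$ has $p_g=B$, $w_g=B+1$, and $d_g=0$. By (1), the cost is a constant plus $C_g-LC_s$. Let $Z$ be the set of items after $s$.

If $g$ follows $s$, then $C_s=A+L-a(Z)$ and $C_g\ge C_s+B$. The cost exceeds the initial cost by at least $(L-1)a(Z)$, so a tie requires $C_s$ to be unchanged.

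If $g$ precedes $s$, then $s$ is on time exactly when $a(Z)\ge B$. With $\theta\in[0,A]$ the total length of the items after $g$, the change in cost is

$$L\,(a(Z)-B-1)-\theta. \tag{3}$$

This is negative if $a(Z)=B$ and positive if $a(Z)\ge B+2$.

*The right instance.* The initial order consists of $s$, $y$, $z$, and then the items. Jobs $s$ and $z$ are heavy, and

$$p_s=L,\quad d_s=L+B+1;\qquad p_y=w_y=BL-1,\quad d_y=0;\qquad p_z=1,\quad d_z=L+p_y+1.$$

By (1), the cost is a constant minus $LC_s+C_z$. Since $p_y>B+1$, job $y$ must follow $s$. If $z$ follows $y$, then $z$ is on time only if the order starts with $s,y,z$. In that case the cost, $C_s$, and $C_z$ are unchanged.

Suppose that $z$ precedes $y$. Let $Z$ be the set of items before $s$, and let $\theta\in[0,A]$ be the total length of the items before $z$. Job $z$ is on time, and by parity $s$ is on time exactly when $a(Z)\le B$. Whether $z$ precedes or follows $s$, we have $LC_s+C_z=L^2+La(Z)+L+1+\theta$. Hence the change in cost is

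$$L\,(B-a(Z))-1-\theta. \tag{4}$$

This is negative if $a(Z)=B$ and positive if $a(Z)\le B-2$.

We conclude that both instances are rigid when no subset sums to $B$. When $a(Z)=B$, the left instance is improved by *every* order that has $g$ before $s$ and exactly the items of $Z$ after $s$. The right instance is improved by *every* order that has $z$ before $s$, $y$ after $s$, and exactly the items of $Z$ before $s$.

**Lemma 3** *Let $v$ be sufficiently large and $D(N_n)\ge60v$. Given advice that depends only on $N_n$ and $v$, a 3-CNF formula with $v$ clauses can be transformed in $n^{O(1)}$ time into an instance on $[n]$ with the following properties. If the formula is satisfiable, some member of $N_n$ is strictly better than $\pi^*$. Otherwise $\pi^*$ is optimal.*

**Proof.** The textbook reduction gives a Subset Sum instance with $m\le8v$ items and numbers of $O(v)$ bits. We double the numbers to make them even.

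Let $X$ be a shattered set of size $D=60v$, and let $g$ be its largest job. For each proper subset $S$ of $X$ containing $g$, choose a member of $N_n$ in which $S$ precedes $X\setminus S$, and record the first job of $X\setminus S$. Some job $s<g$ is recorded for at least $(2^{D-1}-1)/(D-1)$ sets $S$. For large $D$, this number exceeds $2^{0.92D}\ge\sum_{i\le D/3}\binom Di$.

By the Sauer–Shelah lemma, these sets shatter some $Y\subseteq X\setminus\{s,g\}$ with $|Y|\ge20v$. Thus, for every subset of $Y$, some member of $N_n$ places $g$ before $s$ and has exactly that subset of $Y$ before $s$. The advice is $(s,g,Y)$.

If at least $10v$ jobs of $Y$ are smaller than $s$, we use $m$ of them, together with $s$ and $g$, for the left instance. Otherwise at least $10v\ge m+2$ jobs of $Y$ are larger than $s$. We then use $s$ and $m+2$ of them for the right instance, with the two smallest as $y$ and $z$.

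In both cases the increasing order is the required initial order. If the formula is satisfiable, some member of $N_n$ induces an improving order. If not, the instance is rigid. Lemma 1 completes the proof. ∎

We can now prove the main result.

**Theorem 2** *Assume the nonuniform ETH. If $|N_n|^{1/n}/\log n\to\infty$, then $N$ cannot be tested in polynomial time.*

*More generally, let $K(n)\ge\log n$ be nondecreasing with $K(n+1)\le2K(n)$ for $n\ge2$. If $|N_n|^{1/n}/K(n)\to\infty$, then $N$ cannot be tested in time $2^{O(K(n))}$ times a polynomial in the input length.*

**Proof.** Suppose that such a test exists, and fix $\gamma>0$. Given a large $v$, let $n$ be the largest integer with $K(n)\le\gamma v$. Then $n\le2^{\gamma v}$, $K(n)>\gamma v/2$, and $n$ tends to infinity with $v$. By Lemma 2, $D(N_n)\ge|N_n|^{1/n}/52\ge60v$ for all large $v$.

Lemma 3 followed by the test decides satisfiability with circuits of size $2^{O(\gamma v)}$, where the constant in the exponent does not depend on $\gamma$. For small $\gamma$, this contradicts the hypothesis. ∎

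Together with Theorem 1, this shows that under the hypothesis, time $2^{\Theta(K)}$ corresponds to size $(\Theta(K))^n$ for all such $K\le n$. A weaker assumption suffices for larger neighborhoods.

**Corollary 1** *Let $\varepsilon>0$. Unless NP $\subseteq$ P/poly, no neighborhood with $|N_n|\ge n^{\varepsilon n}$ for all large $n$ can be tested in polynomial time.*

**Proof.** Apply Lemmas 2 and 3 with $n=\lceil(3120v)^{1/\varepsilon}\rceil$. ∎

### 2.4 Neighborhoods Searchable in Pseudo-Polynomial Time

Subset Sum is easy when its numbers are small, so the preceding argument says nothing about pseudo-polynomial algorithms. In this subsection, we show that a slightly larger neighborhood must be able to distribute jobs freely among many parts of the schedule. This allows a reduction from bin packing.

Let $r\ge2$. A set $H\subseteq[r]^q$ *shatters* a set of coordinates if every assignment of values to those coordinates occurs in $H$. We say that $N_n$ *$r$-shatters* a set $X$ of jobs if the positions can be partitioned into $r$ intervals, called *zones*, so that every assignment of the jobs of $X$ to zones is realized by a member of $N_n$.

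We begin with a covering lemma. Its proof adapts the argument that Alon et al. [3] use for partial concept classes.

**Lemma 4** *Let $1\le k\le q$, and suppose that $H\subseteq[r]^q$ shatters no $k$ coordinates. There is a set $F\subseteq[r]^q$ with $|F|\le\exp(16r\sqrt{kq})$ such that each $h\in H$ differs in every coordinate from some $f\in F$.*

**Proof.** For $G\subseteq H$, let $\sigma(G)$ be the number of coordinate sets shattered by $G$. Thus $\sigma(\emptyset)=0$, and $\sigma(G)\ge1$ otherwise. Let $G_{i,a}=\{h\in G:h_i=a\}$.

A set $S$ shattered by some $G_{i,a}$ omits $i$ and is shattered by $G$. If $S$ is shattered by $G_{i,a}$ for all $r$ values of $a$, then $G$ also shatters $S\cup\{i\}$. Therefore

$$\sum_{a=1}^r\sigma(G_{i,a})\le(r-1)\,\sigma(G). \tag{5}$$

Given $h\in H$, start with $G=H$ and process $i=1,\dots,q$ in turn. Let $a$ be the least value that minimizes $\sigma(G_{i,a})$. If $h_i\ne a$, set $f_i=a$. If $h_i=a$, mark $i$, replace $G$ by $G_{i,a}$, and let $f_i$ be the least value other than $a$. The resulting vector $f$ differs from $h$ everywhere, and it is determined by the set of marked coordinates.

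The set $G$ always contains $h$. By (5), each mark multiplies $\sigma(G)$ by at most $1-1/r$. Since $\sigma(H)\le(eq/k)^k$, there are at most $t=rk\ln(eq/k)$ marks. With $x=k/q\le1$, the number of possible vectors $f$ is at most

$$\sum_{i\le t}\binom qi\le x^{-t}(1+x)^q\le\exp\big(t\ln(q/k)+k\big)\le\exp\big(rk\ln^2(eq/k)\big).$$

The lemma follows because $\ln(eu)\le4u^{1/4}$ for $u\ge1$. ∎

We also need the following result of Cibulka and Kynčl [7, Lemma 1.4]. For each fixed $r$ there is a function $\zeta_r(n)\le2^{\alpha(n)^{O(1)}}$, where $\alpha$ is the inverse Ackermann function, with this property:

> For all positive integers $n$ and $q$, if an $n\times n$ zero-one matrix has at least $\zeta_r(n)\,qn$ ones, then its rows can be partitioned into $r$ intervals so that some $q$ columns each have at least $q$ ones in every interval.

We may take $\zeta_r(n)$ to be a positive integer. Every fixed power of it is $o(\log^* n)$.

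Raz [18] and Cibulka and Kynčl [7] bound families of permutations of constant VC-dimension by repeatedly discarding members until few pairs of a position and a job remain in use. We follow the same plan. Lemma 4 makes the base of the bound linear in the number $k$ of shattered jobs, which is essential here because $k$ grows with $n$.

**Theorem 3** *If $N_n$ $r$-shatters no set of $k\ge1$ jobs, then $|N_n|\le\big(e^{160r}\zeta_r(n)^3\,k\big)^n$.*

**Proof.** Write $\zeta=\zeta_r(n)$ and $q_0=k\zeta^2$. For $G\subseteq N_n$, form the matrix with a one in row $i$ and column $j$ if $\pi(i)=j$ for some $\pi\in G$. Let $E(G)$ be its number of ones, and let $q=\lfloor E(G)/(\zeta n)\rfloor$. Starting with $G=N_n$, we repeat the following step while $q\ge q_0$.

The quoted result gives $r$ zones and $q$ jobs, each with at least $q$ ones in every zone. Each $\pi\in G$ assigns these jobs to zones, and the resulting vectors in $[r]^q$ shatter no $k$ coordinates. By Lemma 4, we can forbid one zone for each of the $q$ jobs so that at least a fraction $\exp(-16r\sqrt{kq})$ of $G$ avoids all the forbidden zones. We keep only these schedules. This decreases $E(G)$ by at least $q^2$.

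Consider the steps with $2^iq_0\le q<2^{i+1}q_0$. They start with $E(G)<2^{i+1}q_0\zeta n$, and each removes at least $(2^iq_0)^2$ ones. So there are at most $2\zeta n/(2^iq_0)$ of them, and together they decrease $\ln|G|$ by at most

$$\frac{2\zeta n}{2^iq_0}\cdot16r\sqrt{2^{i+1}kq_0}=32\sqrt2\,rn\,2^{-i/2}.$$

The sum over $i\ge0$ is less than $160rn$.

When the process stops, $E(G)<k\zeta^3n$. The size of $G$ is at most the product of the column sums of its matrix, and hence at most $(k\zeta^3)^n$. ∎

**Corollary 2** *Suppose that $|N_n|\ge(\log n\log^* n)^n$ for all large $n$. Then for every fixed $r$ and all large $n$, $N_n$ $r$-shatters a set of $\lfloor\log n\sqrt{\log^* n}\rfloor$ jobs.*

Next we construct the packing instance. Given items with sizes and bins with targets $b_1,\dots,b_\ell$, a *packing* assigns every item to a bin so that the sizes in bin $i$ sum to exactly $b_i$. Tight ETH-based bounds for bin packing with few bins are due to Bringmann et al. [5]. We give a direct construction because we also need a known packing and a distinguished item.

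**Lemma 5** *For every $\eta>0$ there is an integer $\ell$ with the following property. For all large $v$, a 3-CNF formula with $v$ clauses can be transformed in polynomial time into $O(v)$ items with positive integer sizes of total at most $2^{\eta v}$, nonnegative integer targets for $\ell$ bins, and an item $g$, such that:*

*(a) every packing has $g$ in bin 1 or bin 2, and a packing with $g$ in bin 2 is part of the output;*

*(b) some packing has $g$ in bin 1 if and only if the formula is satisfiable.*

**Proof.** We first pass to Exact Cover. The elements are the variables, the clauses, and the occurrences of literals in clauses. For each literal there is a set consisting of its variable and all occurrences of the opposite literal. For each occurrence $o$ in a clause $C$ there are sets $\{o,C\}$ and $\{o\}$. These sets admit an exact cover if and only if the formula is satisfiable. We add one more set $S_0$ containing all elements. There are at most $25v$ incidences, that is, pairs $(x,S)$ with $x\in S$.

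Give each element $x$ the radix $\deg(x)+1$, where $\deg(x)$ is the number of sets containing it. Give each set $S$ the radix $2|S|+1$. The product of all radices is at most $6^{25v}\le2^{65v}$. Divide the elements greedily into groups, closing a group once the product of its radices reaches $2^{\eta v/4}$, and do the same for the sets. There are at most $260/\eta+2$ groups.

Let $u_x$, respectively $u_S$, be the product of the radices of the earlier members of the same group. These are the place values of a mixed radix system, and each is less than $2^{\eta v/4}$.

Bin 1 is a spare bin, and each group has its own bin. We write $\mathrm{bin}(x)$ and $\mathrm{bin}(S)$ for these bins, with $\mathrm{bin}(S_0)=2$. For now, sizes and targets are pairs, and each item is allowed in only two bins:

| One item for each | Size | Allowed bins |
|---|---|---|
| incidence $(x,S)$ (the *link*) | $(u_x,u_S)$ | $\mathrm{bin}(x)$, $\mathrm{bin}(S)$ |
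| incidence $(x,S)$ (a *substitute*) | $(0,u_S)$ | $\mathrm{bin}(x)$, 1 |
| incidence $(x,S)$ (a *substitute*) | $(u_x,0)$ | $\mathrm{bin}(S)$, 1 |
| set $S$ (the *selector*) | $(0,\lvert S\rvert u_S)$ | $\mathrm{bin}(S)$, 1 |

Item $g$ is the selector of $S_0$. The targets of an element group $\mathcal E$ and a set group $\mathcal S$ are

$$\Big(\sum_{x\in\mathcal E}u_x,\ \sum_{x\in\mathcal E}\sum_{S\ni x}u_S\Big)\qquad\text{and}\qquad\Big(\sum_{S\in\mathcal S}\sum_{x\in S}u_x,\ \sum_{S\in\mathcal S}|S|u_S\Big).$$

The target of bin 1 is the remaining total, which is nonnegative in both coordinates.

Mixed radix representations are unique. In a packing, the first coordinate of $\mathrm{bin}(x)$ therefore forces exactly one link of $x$ into that bin. The second coordinate of $\mathrm{bin}(S)$ forces that bin to hold either the selector of $S$ and none of its links, or all of its links and not the selector. Hence the sets whose selectors lie in their own bins form an exact cover.

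Conversely, every exact cover gives a packing. Place the links and selectors as just described, and put each substitute in its group bin exactly when the corresponding link is absent from that bin. The cover $\{S_0\}$ gives (a), and the covers omitting $S_0$ give (b).

It remains to remove the pairs and the restrictions. Replace each pair $(u,u')$ by $u+Qu'$, where $Q$ is one more than the sum of the first coordinates of all items. This preserves the packings. Let $m_0$ be the number of items, and let $U$ be one more than their total size.

Number the allowed pairs of bins $\tau=0,1,\dots$, and let $m_\tau$ be the number of items with pair $\tau$. Add $m_\tau$ items of size zero with that pair. Then add $U(2m_0+1)^\tau$ to the size of each of these $2m_\tau$ items, and add $m_\tau U(2m_0+1)^\tau$ to the targets of both bins.

In any unrestricted packing of the new items, the added digits force each item into an allowed bin, and the sums modulo $U$ give the old targets. Conversely, any old packing extends to a new one by using the added items to bring both counts up to $m_\tau$.

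Finally, we add bins with target zero so that $\ell$ depends only on $\eta$. The total size is at most $2^{\eta v/2}v^{O(\ell^2)}$, which is below $2^{\eta v}$ for large $v$. ∎

**Theorem 4** *Assume the nonuniform ETH, and suppose that $|N_n|\ge(\log n\log^* n)^n$ for all large $n$. Then $N$ cannot be tested in polynomial time, even on instances whose processing times and weights are at most $n^3$. In particular, $N$ cannot be searched in pseudo-polynomial time.*

**Proof.** Fix $\gamma>0$. Given a formula with $v$ clauses, let $n=\lceil2^{\gamma v}\rceil$ and apply Lemma 5 with $\eta=\gamma/10$. Make each item a job whose processing time is its size, and add separator jobs $s_1,\dots,s_{\ell-1}$ of length 1. Let $P$ be the total processing time, and let $M=P+1$.

Each item $j$ has due date 0 and weight $Mp_j$, except that $g$ has weight $Mp_g+1$. Separator $s_i$ has weight $2M$ and due date $i+b_1+\dots+b_i$. By (1) and the identity $2x^+=|x|+x$, the cost of an order is a constant plus

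$$M\sum_{i=1}^{\ell-1}|C_{s_i}-d_{s_i}|+C_g. \tag{6}$$

The initial order lists the bins of the known packing, with the separators between them and with $g$ first in bin 2. By (6), any order that is at least as good completes every separator exactly at its due date, and so describes a packing.

If the formula is unsatisfiable, that packing has $g$ in bin 2, so $C_g$ cannot decrease and the instance is rigid. If the formula is satisfiable, there is a packing with $g$ in bin 1. It improves on the initial order however the jobs are ordered inside the bins.

The instance has $O(v)=O(\log n)$ jobs. By Corollary 2, for large $v$ we can identify them, in their initial order, with the jobs of a $(2\ell-1)$-shattered set supplied as advice. Every packing is induced by a member of $N_n$, since we may assign the items of bin $i$ to zone $2i-1$ and the separator $s_i$ to zone $2i$.

Now apply Lemma 1. We have $P=O(n^{1/10})$ and $W=O(P^2)$, so the processing times and weights are $O(n^{2.7})$, and hence at most $n^3$ for large $v$. A polynomial time test would decide satisfiability with circuits of size $n^{O(1)}=2^{O(\gamma v)}$, where the constant in the exponent does not depend on $\gamma$. For small $\gamma$, this contradicts the hypothesis. ∎

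## 3 Extensions

In this section, we first classify a natural family of neighborhoods without using advice. We then show that, for searching, Theorem 4 holds with still smaller data and carries over to problems with time windows.

### 3.1 Hereditary Neighborhoods

A neighborhood is *hereditary* if deleting a job from a member of $N_n$, and renumbering the other jobs in increasing order, always gives a member of $N_{n-1}$. A neighborhood has *bounded fragmentation* if there is a constant $k$ such that each of its prefix sets is a union of at most $k$ intervals of integers. The dynasearch neighborhoods of [8, 10, 11] satisfy this with $k=3$.

**Theorem 5** *A neighborhood with bounded fragmentation can be searched in polynomial time. Testing a hereditary neighborhood without bounded fragmentation is NP-hard.*

**Proof.** There are $O(n^{2k})$ unions of at most $k$ intervals. Restricted to these sets, the recursion of [13],

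$$f(\emptyset)=0,\qquad f(S)=\min_{j\in S}\Big\{f(S\setminus\{j\})+w_j\Big(\sum_{i\in S}p_i-d_j\Big)^+\Big\},$$

finds the best schedule all of whose prefix sets have this form. This proves the first claim.

For the second claim we use an argument familiar from permutation classes [2]. There are arbitrarily long sequences $x_1<y_1<x_2<y_2<\cdots$ such that some member of $N$ places all the $x_i$ before all the $y_i$. Applying the Erdős–Szekeres theorem twice, we may assume that the $x_i$ are scheduled in monotone order, and so are the $y_i$. One of the four pairs of directions occurs for arbitrarily long sequences.

Now keep one job from each pair $x_i,y_i$ and delete all other jobs. It follows that, for every $n$ and every $S\subseteq[n]$, the set $N_n$ contains the schedule that lists $S$ in the first direction and then its complement in the second.

If the second direction is increasing, we can make job 1 the first job of the second part. If the first direction is decreasing, we can make job 1 the last job of the first part. In either case, any set of the other jobs can be the set of predecessors of job 1, and we use the right instance of Section 2.3 with $s=1$.

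In the remaining case, the first direction is increasing and the second is decreasing. We use the left instance with $s=n-1\notin S$ and $g=n\in S$, so that $S$ is the set of predecessors of $s$. In every case, a test decides Subset Sum. ∎

For example, the pyramidal schedules, which first increase and then decrease, form a hereditary neighborhood without bounded fragmentation. Each of them is obtained from $\pi^*$ by nested twists. Thus dynasearch becomes NP-hard if twists may be nested as well as disjoint.

### 3.2 Smaller Data and Time Windows

**Theorem 6** *Under the assumptions of Theorem 4, for every $\varepsilon>0$, the neighborhood $N$ cannot be searched in polynomial time on instances whose processing times and weights are at most $n^\varepsilon$.*

**Proof.** Let $n=\lceil2^{\gamma v}\rceil$ as before, and apply Lemma 5 with $\eta=\varepsilon\gamma/2$. Delete $g$ and subtract its size from $b_1$, rejecting the formula if the result is negative. The remaining $m=O(\log n)$ items have a packing if and only if the formula is satisfiable.

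By Corollary 2, $N_n$ $\ell$-shatters a set of $q=\omega(\log n)$ jobs. Let $t_i$ be the last position of zone $i$. Choose one schedule for each of the $\ell^q$ assignments. There is a set $H$ of at least $\ell^q/n^{\ell-1}$ assignments whose schedules have the same jobs $s_1,\dots,s_{\ell-1}$ in positions $t_1,\dots,t_{\ell-1}$.

If $H$ shattered no $m$ coordinates, Lemma 4 would give $|H|\le(\ell-1)^q\exp(16\ell\sqrt{mq})$. This is impossible for large $n$, since $m$ and $\log n$ are both $o(q)$. So $H$ shatters $m$ jobs, which we identify with the items. None of them is an $s_i$, because $s_i$ stays in one zone throughout $H$.

Let $\Lambda$ be one more than the total size of the items. An item of size $a$ gets processing time $\Lambda+a$, and every other job gets processing time $\Lambda$. Job $s_i$ has weight $2\Lambda$ and due date $t_i\Lambda+b_1+\dots+b_i$. Every other job $j$ has weight $p_j$ and due date 0. All processing times and weights are at most $2\Lambda\le n^\varepsilon$ for large $n$.

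By (1), the cost is a constant plus $\Lambda\sum_i|C_{s_i}-d_{s_i}|$. If a packing exists, this sum is zero for some member of $N_n$. Conversely, if the sum is zero for any schedule, then the $s_i$ appear in order, and their completion times modulo $\Lambda$ show that they divide the items into a packing. A search therefore decides satisfiability, and we conclude as in Theorem 4. ∎

**Corollary 3** *Consider one machine with release dates and deadlines, where each job in an order starts as early as possible. Under the assumptions of Theorem 4, no pseudo-polynomial algorithm finds a feasible order whenever $N_n$ contains one.*

**Proof.** Use the processing times above, with total $P$. Give $s_i$ the window $[d_{s_i}-\Lambda,d_{s_i}]$, and give every other job the window $[0,P]$. A feasible schedule has no idle time and completes each $s_i$ at $d_{s_i}$, so it describes a packing. Conversely, every packing gives a feasible member of $N_n$. ∎

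Two limits of these results should be noted. They do not cover neighborhoods chosen after reading the job data. They also leave a factor of at most $O(\log^* n)$ in the base between Theorems 1 and 4, and we do not know whether pseudo-polynomial time allows any unbounded gain in the base.

## References

[1] R. K. Ahuja, Ö. Ergun, J. B. Orlin, and A. P. Punnen. A survey of very large-scale neighborhood search techniques. *Discrete Applied Mathematics* 123 (2002), 75–102.

[2] M. H. Albert, S. Linton, and N. Ruškuc. The insertion encoding of permutations. *Electronic Journal of Combinatorics* 12 (2005), R47.

[3] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *Proceedings of FOCS*, 2021.

[4] E. Balas and N. Simonetti. Linear time dynamic-programming algorithms for new classes of restricted TSPs: a computational study. *INFORMS Journal on Computing* 13 (2001), 56–75.

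[5] K. Bringmann, A. Dürr, and K. Węgrzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.

[6] D. Buchfuhrer, S. Dughmi, H. Fu, R. Kleinberg, E. Mossel, C. Papadimitriou, M. Schapira, Y. Singer, and C. Umans. Inapproximability for VCG-based combinatorial auctions. *Proceedings of SODA*, 2010.

[7] J. Cibulka and J. Kynčl. Tight bounds on the maximum size of a set of permutations with bounded VC-dimension. *Journal of Combinatorial Theory, Series A* 119 (2012), 1461–1478. arXiv:1104.5007.

[8] R. K. Congram, C. N. Potts, and S. L. van de Velde. An iterated dynasearch algorithm for the single-machine total weighted tardiness scheduling problem. *INFORMS Journal on Computing* 14 (2002), 52–67.

[9] V. G. Deineko and G. J. Woeginger. A study of exponential neighborhoods for the travelling salesman problem and for the quadratic assignment problem. *Mathematical Programming* 87 (2000), 519–542.

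[10] Ö. Ergun and J. B. Orlin. A fast algorithm for searching insertion, swap, and twist neighborhoods for the single machine total weighted tardiness problem. Manuscript, 2004.

[11] A. Grosso, F. Della Croce, and R. Tadei. An enhanced dynasearch neighborhood for the single-machine total weighted tardiness scheduling problem. *Operations Research Letters* 32 (2004), 68–72.

[12] G. Gutin and A. Yeo. Upper bounds on ATSP neighborhood size. *Discrete Applied Mathematics* 129 (2003), 533–538.

[13] M. Held and R. M. Karp. A dynamic programming approach to sequencing problems. *Journal of the Society for Industrial and Applied Mathematics* 10 (1962), 196–210.

[14] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63 (2001), 512–530.

[15] E. L. Lawler. A "pseudopolynomial" algorithm for sequencing jobs to minimize total tardiness. *Annals of Discrete Mathematics* 1 (1977), 331–342.

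[16] J. K. Lenstra, A. H. G. Rinnooy Kan, and P. Brucker. Complexity of machine scheduling problems. *Annals of Discrete Mathematics* 1 (1977), 343–362.

[17] C. Papadimitriou, M. Schapira, and Y. Singer. On the hardness of being truthful. *Proceedings of FOCS*, 2008.

[18] R. Raz. VC-dimension of sets of permutations. *Combinatorica* 20 (2000), 241–255.

[19] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13 (1972), 145–147.
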